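# Matrix Completion to the Accuracy of Noisy Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Hsieh and Dhillon measure the quality of noisy features by the trace norm $\mathcal N$ of the part of the matrix that the features do not explain. Their error bound is additive and does not vanish with $\mathcal N$. We ask how many uniformly sampled entries are needed to improve it to trace-norm error $O(\mathcal N)$. For an $n\times n$ matrix of rank $k$ with $d\ge k$ features on each side, we prove that every estimator needs
$$\Omega\big(\min\{k^2d,\ k\sqrt{dn}\}\big)$$
entries, for all feature matrices and however small $\mathcal N>0$ is. The second term is the geometric mean of the parameter counts with perfect features and with no features. We also match the bound up to logarithmic factors for well-spread features, such as Gaussian ones, when $d\le n/\mathrm{polylog}(n)$. The matching estimator is given $k$ and $\mathcal N$ and is not computationally efficient. It needs no incoherence, conditioning or spikiness assumption on the unknown matrix.

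## 1 Introduction

Features of rows and columns can greatly reduce the cost of matrix completion. If $d$ incoherent features on each side span the singular spaces of an incoherent rank-$k$ matrix, then about $kd$ entries determine it, in place of about $kn$ [3, 4].

For imperfect features, Chiang, Hsieh and Dhillon [1] introduced DirtyIMC, which fits a feature term $XMY^T$ together with a residual. For fixed $d$ and a bounded Lipschitz loss, they obtain expected loss $\epsilon$ from $O(\min\{\mathcal N\sqrt n,\mathcal N^2\log n\}/\epsilon^2)$ entries, plus the cost of the feature term. Here $\mathcal N$ is the trace norm of the residual.

At a fixed sample size, this guarantee does not approach exact recovery as the features become perfect. One would like a recovered matrix that is as accurate as the features themselves, with error $O(\mathcal N)$ in the norm that defines $\mathcal N$. Ideally this would take about $kd$ entries. We show that it cannot when the rank grows, and we determine the cost. For $m$ uniformly sampled entries, let
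$$D=\lceil m/n\rceil,\qquad \chi=k\sqrt{\frac{d}{mD}}.\tag{1}$$
Our results are as follows.

- For all features and $m\le n^2/4$, every estimator has worst-case trace-norm error $\Omega((1+\chi)\mathcal N)$. This includes DirtyIMC with any parameters.
- For well-spread features, this error is attainable up to logarithmic factors once $n/d$ and $m/(kd)$ exceed a power of $\log n$.
- Least squares on the features alone can be polynomially suboptimal. Take Gaussian features and $k=d=\sqrt n$, and ignore logarithms. Perfect features require $n$ entries, error $O(\mathcal N)$ requires $n^{5/4}$, and least squares requires at least $n^{3/2}$.

Section 2 reviews earlier work, Section 3 defines the problem and Section 4 states the results. The estimator and all proofs are in the appendices.

## 2 Related Work

Exact recovery from perfect features, known as inductive matrix completion (IMC), was analyzed by Xu et al. [3] and Chen [4]. The DirtyIMC analysis was extended in [2]. Ledent et al. sharpened the dependence on $d$ in additive bounds for IMC [5]. They also obtained bounds that vanish with the level of independent observation noise when the features are exact [6].

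The closest recent work is that of Yang and Ma [7]. They measure inexact features by a subspace distance and bound the Frobenius error of projected gradient descent. Their sample size is $k^2d$ times factors for incoherence, conditioning and logarithms. Agarwal et al. [8] combine projection onto the features with a trace-norm fit of the remainder, and bound Frobenius and entrywise errors. To our knowledge, the sample complexity of trace-norm error $O(\mathcal N)$ has not been determined before. A guarantee of this type is called instance optimality in compressed sensing [9].

Minimax rates in the trace norm under independent noise are well understood [10], and for $m\le n$ the quantity $\chi$ has their familiar form. Our observations are exact and the whole matrix has rank $k$. The residual acts as noise, but it can be partly learned, which accounts for the factor $D^{-1/2}$.

Our estimator keeps the alternating form of Algorithm 1 in [1] and borrows four further ideas:

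- correction of a nuisance estimate on fresh data [11];
- fast rates for the max norm [12];
- sparsity of the graph left by a random greedy matching [13];
- median-of-means selection [14].

The main new ingredient in its analysis is Lemma 2, which lets us remove the bias caused by clipping.

## 3 Recovery to the Accuracy of the Features

Let $1\le k\le d\le n$ and $n\ge3$. Let $X,Y\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i,y_j$. Only their column spaces matter, so we normalize $X^TX=Y^TY=nI$. If weak feature directions are discarded, as in [1], then $X,Y$ denote what remains. Define
$$\Psi(M)=XMY^T,\qquad \Phi(Z)=n^{-2}X^TZY.$$
Then $\Phi(\Psi(M))=M$. In both the trace and the Frobenius norm, $\|\Psi(M)\|=n\|M\|$ and $\|\Phi(Z)\|\le\|Z\|/n$.

The feature part of a matrix $R$ is $\Psi(\hat M)$, where $\hat M=\Phi(R)$. For $\mathcal N>0$, consider the class
$$\mathcal R(k,\mathcal N)=\{R\in\mathbb R^{n\times n}:\ \operatorname{rank}R\le k,\ \|R-X\hat MY^T\|_*\le\mathcal N\}.$$
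We observe $R$ exactly at $m$ independent uniform positions $(i_\alpha,j_\alpha)$. An estimator $\tilde R$ may be randomized, may use $X,Y,k,\mathcal N$, and may output any matrix.

**Definition 1.** The *minimax relative error* $K^*(m)$ is the infimum of all $K$ for which some estimator satisfies
$$\Pr\big(\|\tilde R-R\|_*\le K\mathcal N\big)\ge 2/3\quad\text{for every }R\in\mathcal R(k,\mathcal N).$$

By scaling, $K^*(m)$ does not depend on $\mathcal N$. A lower bound on it therefore applies to arbitrarily accurate features.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A *line* is a row or a column. The letters $c,C$ denote positive universal constants whose values may change.

## 4 Theoretical Analysis

### 4.1 A lower bound for all features

**Theorem 1.** *For all $X,Y$ and all $1\le m\le n^2/4$,*
$$K^*(m)\ge c\,(1+\chi).$$

A typical row is observed about $D$ times, so a random residual of rank about $D$ looks like independent noise within each row. A trace norm of $\mathcal N$ allows this noise to have entries of size $\mathcal N/(n\sqrt D)$. The proof mixes residuals of all ranks up to $k/2$, which handles unusually full rows without losing a logarithm.

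### 4.2 Sharpness of the lower bound

The upper bound needs one condition on the features.

**Definition 2.** The features are *$\kappa$-spread* if, for every $I\subseteq[n]$,
$$\Big\|\sum_{i\in I}x_ix_i^T\Big\|_2\le\kappa\max\{|I|,d\},$$
and the same holds for $Y$.

This implies $\kappa\ge1$ and $|x_i|^2,|y_j|^2\le\kappa d$.

**Lemma 1.** *If $d\le n/4$, features obtained by normalizing standard Gaussian matrices are $O(\log n)$-spread with probability $1-O(n^{-2})$.*

From now on $\Lambda=C(\kappa\log n)^C$ for a sufficiently large universal $C$, and $\tilde O$ hides factors of this form.

**Theorem 2.** *Suppose that the features are $\kappa$-spread, $n\ge\Lambda d$ and $\Lambda kd\le m\le n^2$. Then*
$$K^*(m)\le 2+\Lambda\chi.$$
*The bound is attained by an estimator of the form $XMY^T$ with $\operatorname{rank}M\le k$.*

Since $\chi^2$ lies between $\frac12\min\{k^2d/m,\ k^2dn/m^2\}$ and twice that value, the two theorems give the sample complexity.

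**Corollary 1.** *For any features and any $K\ge1$, relative error $K$ requires*
$$m\ge c\min\{k^2d/K^2,\ k\sqrt{dn}/K\}.$$
*For $\kappa$-spread features with $n\ge\Lambda d$, relative error $3$ is achievable once $m\ge\min\{\Lambda^2k^2d,\ \Lambda k\sqrt{dn}\}$.*

The difficulty in Theorem 2 is that a trace-norm bound does not control large entries. After the residual has been fitted, rare large errors remain. Keeping them inflates the variance of the feature step, while clipping them creates a bias that the trace norm does not directly control. We show that this bias lies in a set small enough for it to be estimated separately.

Let $f_B(t)=\operatorname{sign}(t)(|t|-B)_+$, applied entrywise. Let $\mathcal S(B,\pi)$ consist of the matrices $f_B(\Delta)$, with $\|\Delta\|_*\le4n$, that have at most $\pi n$ nonzero entries in every line.

**Lemma 2.** *For $\kappa$-spread features, all $B,\pi>0$ and a standard Gaussian $G\in\mathbb R^{d\times d}$,*
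$$\mathbb E\sup_{S\in\mathcal S(B,\pi)}\langle G,\Phi(S)\rangle\le C\kappa\sqrt{\pi d}\,\log^4n.$$

### 4.3 Two comparisons

Take $k=d$, so that the rate in Corollary 1 is $\min\{d^3,d^{3/2}\sqrt n\}$. By *least-squares IMC* we mean the unregularized squared-loss fit of $XMY^T$ to the observations. It cannot reach the second term.

**Proposition 1.** *Suppose that the features are $\kappa$-spread, $C\le d\le n/\Lambda$ and $m\ge\Lambda d^2$. There is an $R\in\mathcal R(1,\mathcal N)$ on which least-squares IMC has trace-norm error at least $\Lambda^{-1}\sqrt{d^3/m}\;\mathcal N$ with probability at least $2/3$.*

The lower bound also depends on the observations being scattered over many rows.

**Proposition 2.** *Suppose that the features are $\kappa$-spread. Draw $s=\lceil\Lambda d\rceil$ rows and $s$ columns independently and uniformly, and observe their $s^2$ intersections. For every $R\in\mathcal R(d,\mathcal N)$, least-squares IMC has trace-norm error at most $9\mathcal N$ with probability at least $2/3$.*

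## 5 Conclusions

Under uniform sampling, matching the trace-norm accuracy of noisy features costs a factor of order $\min\{k,\sqrt{n/d}\}$ more than the $kd$ parameters of the feature model. For well-spread features with $d\le n/\mathrm{polylog}(n)$, this factor is sharp up to logarithms. We do not know whether the convex DirtyIMC program, or any polynomial-time method, attains the rate $k\sqrt{dn}$ over the whole class.

## Appendix A: An Alternating Estimator

Rescale so that $\mathcal N=n$. Let $T=\lceil2\log_2n\rceil$ and split the sample into $3T+1$ equal batches, discarding any remainder. **Here and in the proof of Theorem 2, $m$ is the batch size**, and $D,\chi$ are computed from it. This increases $\chi$ by a factor $O(\log n)$, which $\Lambda$ absorbs.

Write $Z_\alpha=Z_{i_\alpha j_\alpha}$ and $W_\alpha=x_{i_\alpha}y_{j_\alpha}^T$, so that $\mathbb E[Z_\alpha W_\alpha]=\Phi(Z)$. Choose $\Lambda_1$, then $\Lambda_2$, then $\Lambda$, each of the form $C(\kappa\log n)^C$ and sufficiently large relative to its predecessors. Set
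$$\delta=\tfrac1{100},\qquad \pi=\frac{C\log n}{D},\qquad \rho=\Big(\frac d{mD}\Big)^{1/4},\qquad g=\lceil\Lambda_1(m\rho^2+d)\rceil.$$
The error levels are the deterministic numbers
$$e_0=\Lambda_1,\qquad e_{t+1}=\frac{e_t}2+3\Lambda_2\zeta,\qquad\text{where }\ \zeta=\sqrt{\frac{kd}{mD}}+\rho+\sqrt{\frac dm}.$$

**Algorithm 1.** On the first batch, let $M_0$ minimize $\sum_\alpha(R-\Psi(M))_\alpha^2$ over $\operatorname{rank}M\le k$. For $t=0,\dots,T-1$, put
$$e=e_t,\qquad B^2=\Lambda_1(1+De^2),\qquad f=f_B,\qquad \operatorname{clip}(z)=z-f(z),$$
and perform the following steps. Each of the first three uses a fresh batch.

1. *Residual step.* Let $N_t$ minimize $\sum_\alpha(R-\Psi(M_t)-Z)_\alpha^2$ over $\|Z\|_*\le2n$. Put $Q=R-\Psi(M_t)-N_t$.

2. *Trimming.* Every line starts alive with load zero. Read the samples in order. If both lines through a sample $(i,j)$ are alive, add $\varphi_{ij}=\min\{Q_{ij}^2/B^2,1\}$ to both loads. A line dies when its load reaches $1$. Let $Q^\circ$ be $Q$ with all dead lines set to zero.

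3. *Feature step.* Compute $A=m^{-1}\sum_\alpha\operatorname{clip}(Q_\alpha^\circ)W_\alpha$. Let $\mathcal K$ be a smallest Frobenius $\rho$-net of $\Phi(\mathcal S(B,5\pi))$. Let $\mathcal V$ be the set of normalized differences of its distinct points. Form $g$ disjoint groups of $\lfloor m/g\rfloor$ samples. For $V\in\mathcal V$, let $\mu_V$ be the median of the group means of $f(Q_\alpha^\circ)\langle W_\alpha,V\rangle$. Choose $P\in\mathcal K$ minimizing $\max_V|\langle P,V\rangle-\mu_V|$, and put
$$M'=M_t+\Phi(N_t)+A+P.$$

4. *Rank reduction.* Let $\mathcal B$ be the set of sums $Z_1+Z_2+Z_3$ with $\|Z_1\|_*\le8\delta$, $\|Z_2\|_F\le e'$ and $\|Z_3\|_2\le w$, where
$$e'=9\delta e+\Lambda_2\big(ed/n+\rho+\sqrt{d/m}\big),\qquad w=\Lambda_2(D^{-1/2}+e)\sqrt{d/m}.$$
Let $M_{t+1}$ be a matrix of rank at most $k$ in $M'+\mathcal B$, or zero if there is none.

Return $\Psi(M_T)$.

## Appendix B: Proofs

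We use the following standard facts.

- *Matrix Bernstein* [15]. Let i.i.d. $d\times d$ matrices $Z$ satisfy $\|Z\|_2\le L$ and $\|\mathbb EZZ^T\|_2,\|\mathbb EZ^TZ\|_2\le v$. Put $\ell=\log(2d/\theta)$. With probability at least $1-\theta$, the mean of $m$ copies is within $C(\sqrt{v\ell/m}+L\ell/m)$ of $\mathbb EZ$ in spectral norm.
- *Matrix Chernoff* [15]. Let $z\in\mathbb R^p$ satisfy $\mathbb Ezz^T=I$ and $|z|^2\le L$. With probability at least $1-\theta$, the empirical second moment of $m\ge CL\log(2p/\theta)$ copies lies between $I/2$ and $2I$.
- *Sudakov* [16]. A set of Gaussian width $\omega$ has a $\rho$-net of size at most $\exp(C\omega^2/\rho^2)$.
- *Anderson* [17]. Among the translates of a symmetric convex set, the one centered at the mean has the largest Gaussian measure.

### Proof of Theorem 1

*Proof.* The matrices $\pm\frac{\mathcal N}2\mathbf e_1\mathbf e_1^T$ belong to the class and are at distance $\mathcal N$. With probability at least $3/4$, entry $(1,1)$ is not observed. So for one of the two matrices, the error is at least $\mathcal N/2$ with probability at least $3/8$. Hence $K^*(m)\ge1/2$, and we may assume $\chi\ge C_0$ for a large constant $C_0$.

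If $m<d$, take $R=\tau\Psi(\mathbf e_1a^T)$ with $a$ standard Gaussian. The data leave a direction of $a$ undetermined, and letting $\tau\to\infty$ gives $K^*(m)=\infty$. We may thus assume $m\ge d$, which implies $k\ge\chi\ge C_0$.

*The prior.* Let $r=\lfloor k/2\rfloor$, $p=rd$ and $\tau^2=1/(mD)$. Let the first $r$ rows of $M$ have independent centered Gaussian entries of variance $\tau^2$, and let its other rows vanish. With independent standard Gaussian vectors $g_s,h_s\in\mathbb R^n$, put
$$R=\Psi(M)+Z,\qquad Z=\sum_{s=1}^ra_sg_sh_s^T,\qquad a_s=\frac D{(D+s)^2}.$$
Since $\sum_sa_s\le1$, we have $\mathbb E\|Z\|_*\le n$. With probability at least $0.95$, $\|Z\|_*\le20n$, and then $R\in\mathcal R(k,40n)$.

*The information in the sample.* Let $J_i$ be the set of observed columns in row $i$, and let $t_i=2(|J_i|+D)$. Call row $i$ *crowded* if $t_i>r$. Reveal to the estimator all the $h_s$ and all crowded rows of $Z$. Each of the $q$ samples in crowded rows then gives one exact linear equation for $M$.

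Given the positions and the $h_s$, the other rows give linear measurements of $M$ with Gaussian noise, independent across rows. The noise covariance in row $i$ is
$$\Gamma_i=\sum_{s\le r}a_s^2\,h_{s,J_i}h_{s,J_i}^T\ \succeq\ a_{t_i}^2\sum_{s\le t_i}h_{s,J_i}h_{s,J_i}^T.$$
The last sum is a Wishart matrix, whose inverse has mean $I/(t_i-|J_i|-1)$. Averaging over the $h_s$ gives
$$\mathbb E_h\,\Gamma_i^{-1}\preceq\frac{(D+t_i)^4}{D^2(|J_i|+D)}\,I\preceq\frac{81(|J_i|+D)^3}{D^2}\,I.$$

The design vector of entry $(i,j)$ is $\bar x_i\otimes y_j\in\mathbb R^p$, where $\bar x_i$ consists of the first $r$ coordinates of $x_i$. Its squared norm has mean $p$ at a uniform position. Given the position of sample $\alpha$, the size $|J_{i_\alpha}|$ is dominated by $1+\mathrm{Bin}(m-1,1/n)$. This variable has mean at most $1+D$ and third moment $O(D^3)$. If $\mathcal I$ is the Fisher information of the uncrowded rows, it follows that
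$$\mathbb E\operatorname{tr}\mathcal I\le CmpD=\frac{Cp}{\tau^2},\qquad \mathbb Eq\le\frac{6mD}r\le\frac{54p}{\chi^2}.$$
For large $C_0$, with probability at least $0.95$ we have both $\operatorname{tr}\mathcal I\le Cp/\tau^2$ and $q\le p/2$.

*The posterior.* Condition on this event. The posterior of $M$ is Gaussian, with covariance $\Sigma\preceq\tau^2I$ on $\mathbb R^p$. The exact equations have a null space of dimension at least $p/2$. On that space, $\Sigma$ is the inverse of the compression of $\tau^{-2}I+\mathcal I$, which has trace at most $Cp/\tau^2$. So at least $p/4$ eigenvalues of $\Sigma$ exceed $c\tau^2$, and $\operatorname{tr}\Sigma^{1/2}\ge cp\tau$.

Let $G\in\mathbb R^{r\times d}\cong\mathbb R^p$ be standard Gaussian. The variable $\langle\Sigma^{1/2}G,G\rangle$ has mean at least $cp\tau$ and variance at most $2p\tau^2$. Also $\mathbb E\|G\|_2\le2\sqrt d$. As $p$ is large, with probability at least $0.95$,
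$$\|\Sigma^{1/2}G\|_*\ge\frac{\langle\Sigma^{1/2}G,G\rangle}{\|G\|_2}\ge\frac{cp\tau}{\sqrt d}\ge c_1\chi,$$
where $c_1$ does not depend on $C_0$. By Anderson's inequality, $\|\Phi(\tilde R)-M\|_*\ge c_1\chi$ with at least the same posterior probability.

Altogether, with probability at least $0.85$, we have $R\in\mathcal R(k,40n)$ and
$$\|\tilde R-R\|_*\ge n\|\Phi(\tilde R)-M\|_*-\|Z\|_*\ge n(c_1\chi-20)\ge c_1n\chi/2.$$
Some fixed member of the class therefore has this error with probability at least $0.85$. $\square$

### Proof of Lemma 1

*Proof.* Write $X=\sqrt n\,G(G^TG)^{-1/2}$ with $G$ standard Gaussian. We use the usual tail bounds for its extreme singular values. The smallest is at least $\sqrt n/4$, except with probability $e^{-n/32}$. For each nonempty row set $I$,
$$\|G_I\|_2\le\sqrt{|I|}+\sqrt d+\sqrt{6|I|\log n},$$
except with probability $n^{-3|I|}$. Take a union bound and use $\|X_I\|_2\le4\|G_I\|_2$. The same argument applies to $Y$. $\square$

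### Proof of Lemma 2

We start with a covering bound. A matrix has *max norm at most $\gamma$* if $Z_{ij}=\langle u_i,v_j\rangle$ with all $|u_i|^2,|v_j|^2\le\gamma$. Put $l_*=\lceil\log_2n\rceil$.

**Lemma 3.** *Let $\gamma>0$, $1\le r\le2n$ and $1\le l\le l_*$. There is a set $\mathcal C(\gamma,r,l)$ of at most $\exp(Cr4^l\log^2n)$ matrices with the following property. Every $n\times n$ matrix with max norm at most $\gamma$ and at most $r$ nonzero lines is entrywise within $\gamma2^{-l}$ of a member.*

*Proof.* By the Johnson–Lindenstrauss lemma, the $r$ factor vectors can be mapped to dimension $O(4^l\log n)$ while all inner products and squared norms change by at most $\gamma2^{-l}/2$. Round each image to a $\sqrt\gamma\,2^{-l}/8$-net of the ball of radius $\sqrt{2\gamma}$. This changes each inner product by less than $\gamma2^{-l}/2$. Each rounded vector, with the index of its line, has $\exp(O(4^l\log^2n))$ possible values. $\square$

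*Proof of Lemma 2.* Partition $[n]$ into $\lceil n/d\rceil$ groups of size at most $d$. A *block* is a product of two groups. Put $\xi(Z)=\langle G,X^TZY\rangle$. If $Z$ is supported on a block, spreadness gives $\|X^TZY\|_F\le\kappa d\|Z\|_F$.

Fix a block, an integer $1\le r\le2n$, and $\gamma$ with $\gamma^2$ a power of two in $[1,64n^2]$. Put $\epsilon_l=\gamma2^{-l}$. Obtain $\mathcal F_l$ by applying $f_{B+\epsilon_l}$ to the members of $\mathcal C(\gamma,r,l)$ and restricting them to the block. Put $\mathcal F_0=\{0\}$.

Let $\Theta$ be the maximum of $\|G\|_F/n$ and all the variables
$$\frac{\xi(Z-Z')}{\kappa d\,2^l\sqrt r\,\|Z-Z'\|_F},\qquad Z\in\mathcal F_l,\quad Z'\in\mathcal F_{l-1},\quad Z\ne Z',$$
over all blocks and all $\gamma,r,l$. For each of these polynomially many choices, there are $\exp(O(r4^l\log^2n))$ centered Gaussian variables of variance at most $1/(r4^l)$. A union bound gives $\mathbb E\Theta\le C\log n$.

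*One block.* Let $\Delta'$ be supported on a block, with max norm at most $\gamma$ and at most $r$ nonzero lines. Suppose that $Z=f_B(\Delta')$ has $z$ nonzero entries. Let $Z_l\in\mathcal F_l$ come from an $\epsilon_l$-approximation of $\Delta'$, and let $Z_0=0$.

Because the threshold was raised by $\epsilon_l$, the matrix $Z_l$ vanishes wherever $Z$ does. It is also entrywise within $2\epsilon_l$ of $Z$. Hence
$$\|Z_l-Z_{l-1}\|_F\le6\epsilon_l\sqrt z,\qquad \|Z-Z_{l_*}\|_F\le2\gamma\sqrt z/n.$$
We bound the increments by the definition of $\Theta$ and the remainder by Cauchy–Schwarz. This gives
$$\xi(Z)\le C\Theta\kappa d\,\gamma\sqrt{rz}\,\log n.\tag{2}$$

*Summing over blocks.* Take $S=f_B(\Delta)\in\mathcal S(B,\pi)$. Factor $\Delta_{ij}=\langle u_i,v_j\rangle$ with $\sum|u_i|^2=\sum|v_j|^2\le4n$. Assign row $i$ to the least class $a\ge0$ with $|u_i|^2\le2^a$, and treat columns likewise. There are $O(\log n)$ classes, and class $a$ has at most $8n2^{-a}$ members.

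On row class $a$ and column class $b$, the matrix $\Delta$ has max norm at most $\gamma=2^{(a+b)/2}$. Cut this submatrix into blocks. Their line counts $r$ and support sizes $z$ satisfy
$$\sum r\le\frac{32n^2}{d}\,2^{-\min(a,b)},\qquad \sum z\le8\pi n^2\,2^{-\max(a,b)}.$$
The second inequality uses the sparsity of $S$ in both rows and columns. By Cauchy–Schwarz the powers of two cancel, giving $\sum\gamma\sqrt{rz}\le16n^2\sqrt{\pi/d}$.

Summing (2) over blocks and pairs of classes yields $\xi(S)\le C\Theta\kappa n^2\sqrt{\pi d}\log^3n$, uniformly in $S$. Divide by $n^2$ and take expectations. $\square$

### Proof of Theorem 2

Let $\theta=1/(100T)$. We call an event *likely* if it has probability at least $1-\theta$ given the earlier batches. At this level, Markov's inequality costs only a factor $O(\log n)$. The proof uses at most $9T$ likely events, so they hold together with probability greater than $2/3$. Write $N=R-\Psi(\hat M)$, so that $\|N\|_*\le n$.

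The first lemma is a fast rate of the type in [12]. We include a short proof.

**Lemma 4.** *For fixed $\gamma$, it is likely that every $Z$ of max norm at most $\gamma$ satisfies*
$$\frac{\|Z\|_F^2}{n^2}\le\frac Cm\sum_\alpha Z_\alpha^2+\frac{C\gamma^2n\log^3n}m.$$

*Proof.* Let $\mathbb P$ and $\mathbb P_m$ be the uniform and empirical measures on entries, and let $\epsilon_l=\gamma2^{-l}$. Apply the multiplicative Chernoff bound to the sets $\{|Z'|>2\epsilon_l\}$, for all $l\le l_*$ and $Z'\in\mathcal C(\gamma,2n,l)$. By a union bound, it is likely that for all $Z$ and $l$,
$$\mathbb P(|Z|>3\epsilon_l)\le2\,\mathbb P_m(|Z|>\epsilon_l)+\frac{Cn4^l\log^2n}m.$$
Entrywise, we have
$$Z^2\le9\epsilon_{l_*}^2+36\sum_l\epsilon_l^2\mathbf 1\{|Z|>3\epsilon_l\},\qquad \sum_l\epsilon_l^2\mathbf 1\{|Z|>\epsilon_l\}\le\tfrac43Z^2.$$
Combining these inequalities and using $m\le n^2$ proves the claim. $\square$

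Next we control the initialization.

**Lemma 5.** *With probability at least $1-2\theta$, $\|\hat M-M_0\|_F\le e_0$.*

*Proof.* Fix $E$ with $\|E\|_F=1$, so that $\sum_i|E^Tx_i|^2=n$. The rows with $|E^Tx_i|^2\ge1/2$ carry at least half of this sum. By spreadness and $\kappa d<n/2$, there are at least $n/(2\kappa)$ of them. The same argument within each such row shows that $|\Psi(E)_{ij}|\ge1/2$ on at least a $1/(4\kappa^2)$ fraction of all entries.

The matrices of unit Frobenius norm and rank at most $2k$ have an $\epsilon$-net of size $(9/\epsilon)^{2k(2d+1)}$ [18, Lemma 3.1]. Take $\epsilon=1/(4\kappa d)$, so that moving to the net changes each entry of $\Psi(E)$ by at most $1/4$. By Chernoff and union bounds, it is likely that
$$\sum_\alpha\Psi(E)_\alpha^2\ge\frac{m\|E\|_F^2}{128\kappa^2}\qquad\text{whenever }\operatorname{rank}E\le2k.$$
Since $\operatorname{rank}\hat M\le k$, optimality of $M_0$ gives $\sum_\alpha\Psi(\hat M-M_0)_\alpha^2\le4\sum_\alpha N_\alpha^2$. The right side has mean at most $4m$, and Markov's inequality finishes the proof. $\square$

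The main lemma tracks two parts of the error in different norms.

**Lemma 6.** *Suppose that $\hat M-M_t=F+E$ with $\|F\|_*\le1/2$ and $\|E\|_F\le e_t$. With conditional probability at least $1-7\theta$, we have $\hat M-M_{t+1}=F'+E'$ with*
$$\|F'\|_*\le1/2,\qquad \|E'\|_F\le e_{t+1},\qquad \operatorname{rank}E'\le2k.$$

*Proof.* Put $e=e_t$, $H=\Psi(E)$ and $\Delta=N+\Psi(F)-N_t$. Then $Q=\Delta+H$ and $\|\Delta\|_*\le4n$. Factor $\Delta_{ij}=\langle u_i,v_j\rangle$ with $\sum|u_i|^2=\sum|v_j|^2\le4n$.

Set $\eta=\delta^2/(12\kappa)$ and $\gamma=4/\eta$. Call a line *heavy* if its factor has squared norm greater than $\gamma$. At most $\eta n$ rows and $\eta n$ columns are heavy. Our parameter choices ensure
$$2d\le\eta n,\qquad B\ge2\gamma,\qquad B^2\ge8\kappa^2De^2,\qquad g\le m.$$

**Step 1: the residual fit.** The matrix $N+\Psi(F)$ is feasible in the residual step. So on that batch, $\sum Q_\alpha^2\le\sum H_\alpha^2$, and hence $\sum\Delta_\alpha^2\le4\sum H_\alpha^2$. Since $\mathbb EH_\alpha^2\le e^2$, this sum is likely $\tilde O(me^2)$.

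With its heavy lines set to zero, $\Delta$ has max norm at most $\gamma$. Lemma 4 and $\|H\|_F\le ne$ now give
$$n^{-2}\sum_{i,j\text{ not heavy}}Q_{ij}^2=\tilde O(e^2+n/m).\tag{3}$$
The hidden factor does not depend on $\Lambda_1$.

**Step 2: trimming.** By (3) and the choice of $B$, it is likely that the samples off the heavy lines have total $\varphi$ at most $\eta n$. Every load stays below $2$, so the accepted samples on heavy lines have total $\varphi$ at most $4\eta n$. The sum of all loads is then at most $10\eta n$. Thus at most $10\eta n$ lines die.

Fix a row $i$. Let $z_\alpha\in[0,1]$ be its load increments, and let $\bar z_\alpha$ be their conditional means given the past. By convexity, $\exp\sum_\alpha(\bar z_\alpha/2-z_\alpha)$ has expectation at most $1$. Therefore
$$\sum_\alpha\bar z_\alpha\le4+2\log(2n/\theta),$$
except with probability $\theta/(2n)$. If row $i$ survives, every $\bar z_\alpha$ is at least $n^{-2}\sum_{j\text{ surviving}}\varphi_{ij}$. So it is likely that
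$$\sum_{j\text{ surviving}}\varphi_{ij}\le\pi n\quad\text{for every surviving row }i,\tag{4}$$
and symmetrically for columns. When $m\le n$, (4) holds trivially because $\pi\ge1$.

**Step 3: exceptional lines and entries.** The sets in this step are used only in the analysis. Call row $i$ *special* if
$$|u_i|^2>4n/d\qquad\text{or}\qquad|E^Tx_i|^2>\kappa e^2.$$
Fewer than $d$ rows meet each condition, in the second case by spreadness. Define special columns using $v_j$ and $Ey_j$. For any $Z$, let $Z^\bullet$ be $Z$ with the dead and special lines set to zero.

The set $I$ of dead, heavy or special rows has at most $12\eta n$ members, so $\|X_I\|_2\le\delta\sqrt n$. The same holds for columns. Splitting into a row part and a column part gives
$$\|\Phi(\Delta-\Delta^\bullet)\|_*\le8\delta,\qquad \|H\mathbf 1_{\text{dead, heavy or special lines}}\|_F\le2\delta ne.\tag{5}$$

Let $\mathcal H=\{(i,j):|H^\bullet_{ij}|>B/2\}$, and let $J$ be its section in one row. By spreadness,
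$$|J|B^2/4\le\kappa^2e^2\max\{|J|,d\},$$
which forces $|J|\le d/D$. The same holds in each column. Using spreadness again,
$$\|H\mathbf 1_{\mathcal H}\|_F^2\le\kappa d\sum_i|E^Tx_i|^2\le\delta^2n^2e^2.$$

Define
$$S=f(\Delta^\bullet),\qquad \tilde S=f(\Delta^\bullet+H^\bullet\mathbf 1_{\mathcal H^c}).$$
If $S_{ij}\neq0$, then $|Q_{ij}|>B/2$ or $(i,j)\in\mathcal H$. By (4), $S$ has at most $4\pi n+d/D\le5\pi n$ nonzero entries per line. Hence $S\in\mathcal S(B,5\pi)$.

The matrices $f(Q^\bullet)$ and $\tilde S$ differ only on $\mathcal H$. The matrices $\tilde S$ and $S$ differ only where $|\Delta_{ij}|>B/2\ge\gamma$, and so only on heavy lines. As $f$ is 1-Lipschitz, both differences are entrywise at most $|H|$. Therefore
$$\|\Phi(f(Q^\bullet)-\tilde S)\|_F\le\delta e,\qquad \|\Phi(\tilde S-S)\|_F\le2\delta e.\tag{6}$$

**Step 4: the clipped part.** The summands of $A$ have spectral norm at most $B\kappa d$. By (4), their two second-moment matrices have norm at most $\kappa dB^2\pi$. Since $d/m\le2/D$, matrix Bernstein shows that likely
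$$\|A-\Phi(\operatorname{clip}Q^\circ)\|_2=\tilde O\big(B\sqrt{d/(mD)}\big)\le w.\tag{7}$$

The matrix $\operatorname{clip}Q^\circ-\operatorname{clip}Q^\bullet$ is the sum of a matrix on at most $2d$ rows and a matrix on at most $2d$ columns. By (4), each has squared Frobenius norm at most $2dB^2\pi n$. Spreadness gives
$$\|\Phi(\operatorname{clip}Q^\circ-\operatorname{clip}Q^\bullet)\|_F\le4B\sqrt{\kappa\pi}\,\frac dn=\tilde O\big(ed/n+\sqrt{d/m}\big).\tag{8}$$

**Step 5: the part removed by clipping.** We first bound the variance of the ideal samples $\tilde S_\alpha W_\alpha$. Integrating Definition 2 over the level sets of $|u_i|^2$ gives
$$\Big\|\sum_{i\text{ not special}}|u_i|^2x_ix_i^T\Big\|_2\le\kappa\int_0^{4n/d}\big(\#\{i:|u_i|^2>s\}+d\big)\,ds\le8\kappa n.$$
The same holds for columns. Since $|\tilde S_{ij}|\le|\Delta^\bullet_{ij}|\le|u_i||v_j|$, we obtain
$$\mathbb E\,\tilde S_\alpha^2\langle W_\alpha,V\rangle^2\le64\kappa^2\qquad\text{whenever }\|V\|_F=1.$$

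By Lemma 2 and Sudakov's inequality,
$$\log|\mathcal K|=\tilde O\big(d/(D\rho^2)\big)=\tilde O(m\rho^2),$$
with a hidden factor independent of $B$. Put $\beta=C\kappa\sqrt{g/m}$. For fixed $V$, Chebyshev's inequality puts each ideal group mean within $\beta$ of $\langle\Phi(\tilde S),V\rangle$ with probability at least $0.9$. By Hoeffding's inequality and the choice of $g$, it is likely that for every $V\in\mathcal V$ at least $0.7g$ groups have this accuracy.

The algorithm uses $f(Q^\circ)$ in place of $\tilde S$. These differ only on $\mathcal H$ and at entries of special lines where $|Q^\circ|>B$. By (4) there are at most $5d\pi n$ such entries. The batch hits them $O(d\log n)$ times in expectation, so likely at most $g/10$ times. Every median $\mu_V$ is then within $\beta$ of $\langle\Phi(\tilde S),V\rangle$.

By (6), some $P_0\in\mathcal K$ lies within $\rho+2\delta e$ of $\Phi(\tilde S)$. The selection criterion is at most $\rho+2\delta e+\beta$ at $P_0$, and hence also at $P$. Testing in the direction of $P-P_0$ gives $\|P-P_0\|_F\le2(\rho+2\delta e+\beta)$. Thus
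$$\|P-\Phi(\tilde S)\|_F\le6\delta e+\tilde O\big(\rho+\sqrt{d/m}\big).\tag{9}$$

**Step 6: combining the errors.** Since $\Phi(Q)=\hat M-M_t-\Phi(N_t)$,
$$\begin{aligned}\hat M-M'={}&\Phi(\Delta-\Delta^\bullet)+\big[\Phi(\operatorname{clip}Q^\circ)-A\big]\\&+\Phi(H-H^\bullet)+\Phi(\operatorname{clip}Q^\bullet-\operatorname{clip}Q^\circ)\\&+\Phi(f(Q^\bullet)-\tilde S)+\big[\Phi(\tilde S)-P\big].\end{aligned}$$
By (5)–(9), the first term has trace norm at most $8\delta$ and the second has spectral norm at most $w$. The other four have total Frobenius norm at most $e'$. So $\hat M$ is feasible in the rank reduction, and
$$\hat M-M_{t+1}=Z_1+Z_2+Z_3,\qquad\|Z_1\|_*\le16\delta,\quad\|Z_2\|_F\le2e',\quad\|Z_3\|_2\le2w.$$

Let $\Pi$ be the orthogonal projection onto the column space of $\hat M-M_{t+1}$. It has rank at most $2k$. Put $F'=\Pi Z_1$ and $E'=\Pi(Z_2+Z_3)$. Then $\|F'\|_*\le1/2$, and
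$$\|E'\|_F\le2e'+2\sqrt{2k}\,w\le\Big(18\delta+2\Lambda_2\frac dn+3\Lambda_2\sqrt{\frac{kd}m}\Big)e+3\Lambda_2\zeta.$$
For large $\Lambda$ the coefficient of $e$ is at most $1/2$, which proves the lemma. $\square$

*Proof of Theorem 2.* Apply Lemma 5, and then Lemma 6 for $T$ rounds. We have
$$e_T\le\Lambda_1/n^2+6\Lambda_2\zeta,\qquad \sqrt k\,\zeta=\chi+\sqrt\chi+\sqrt{kd/m}.$$
Hence
$$\|\hat M-M_T\|_*\le\frac12+\frac{\sqrt{2k}\,\Lambda_1}{n^2}+9\Lambda_2\Big(\chi+\sqrt\chi+\sqrt{kd/m}\Big)\le1+\tilde O(\chi).$$
The last step uses the assumptions on $n$ and $m$, together with $9\Lambda_2\sqrt\chi\le\frac18+162\Lambda_2^2\chi$. Finally, $\|R-\Psi(M_T)\|_*\le n+n\|\hat M-M_T\|_*$, and $\mathcal N=n$. $\square$

### Proof of Proposition 1

*Proof.* Let $a$ be a vertex of the polytope $\{a\in[-1,1]^n:X^Ta=0\}$. At least $n-d$ of its coordinates are $\pm1$. Choose $b$ likewise for $Y$ and put $R=ab^T$. Then $\Phi(R)=0$ and $R\in\mathcal R(1,n)$.

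The matrices $A_\alpha=R_\alpha W_\alpha$ are centered, have covariance at most the identity, and satisfy
$$\|A_\alpha\|_F\le\kappa d,\qquad \mathbb E\|A_\alpha\|_F^2\ge(d-\kappa d^2/n)^2\ge d^2/4.$$
Let $\bar A$ be their mean. Then $\|\bar A\|_F^2$ has expectation at least $d^2/(4m)$ and variance at most $\kappa^4d^4/m^3+2d^2/m^2$.

Let $\mathcal G$ be the empirical second moment of the $W_\alpha$, viewed as vectors. By the Chebyshev, matrix Bernstein and matrix Chernoff inequalities, with probability at least $2/3$,
$$\|\bar A\|_F^2\ge\frac{d^2}{8m},\qquad \|\bar A\|_2=\tilde O(\sqrt{d/m}),\qquad I/2\preceq\mathcal G\preceq2I.$$
The least-squares solution is $\tilde M=\mathcal G^{-1}\bar A$. Therefore
$$\frac{\|\Psi(\tilde M)-R\|_*}n\ge\|\tilde M\|_*\ge\frac{\langle\tilde M,\bar A\rangle}{\|\bar A\|_2}\ge\frac{\|\bar A\|_F^2}{2\|\bar A\|_2}\ge\Lambda^{-1}\sqrt{d^3/m}.$$
Rescaling gives the claim for every $\mathcal N$. $\square$

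### Proof of Proposition 2

*Proof.* Let $I,J$ be the sampled lists and let $N=R-\Psi(\hat M)$. By matrix Chernoff, with probability at least $0.95$, both $X_I^TX_I$ and $Y_J^TY_J$ have all eigenvalues at least $s/2$. The least-squares solution then satisfies
$$\tilde M-\hat M=X_I^+N_{IJ}(Y_J^+)^T,\qquad\|\tilde M-\hat M\|_*\le\frac2s\|N_{IJ}\|_*.$$
Write $N=UV^T$ with $\|U\|_F^2=\|V\|_F^2\le\mathcal N$. Then
$$\mathbb E\|N_{IJ}\|_*\le\mathbb E\|U_I\|_F\|V_J\|_F\le s\mathcal N/n.$$
With probability at least $3/4$, $\|N_{IJ}\|_*\le4s\mathcal N/n$. When both events hold, $\|\Psi(\tilde M)-R\|_*\le8\mathcal N+\mathcal N$. $\square$
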